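# Neural Network-based Constrained Optimal Coordination without Leakage: Weight Drift Starts in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract**: The optimal coordination controller of Tang and Wang trains a radial basis function network along the trajectory of a distributed projected primal-dual algorithm, and uses a leakage term to keep the weights bounded. We determine what happens when this term is deleted. We assume strongly convex costs with Lipschitz gradients, closed convex local sets with a common point, a connected undirected graph, estimates initialized in the local sets, and a gain function that dominates the nonlinearities. No constraint qualification is imposed. The outputs then converge exactly to the constrained minimizer for any number of neurons, and the weights are $o(\log\log t)$. The weights are bounded if a Lagrange multiplier exists or if the output dimension is at most three. In every dimension from four on, and for every Gaussian network with at least two neurons, there are two touching convex sets that make the weights unbounded, even for linear agents with quadratic costs. The bound $o(\log\log t)$ is sharp already for two neurons.

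## 1 Introduction

In optimal coordination, a group of physical agents must agree on the minimizer of a sum of private costs. A common design lets a distributed algorithm, the optimal signal generator, estimate the minimizer while each agent tracks its own estimate. Tang and Wang [1] followed this route for agents with unknown nonlinearities, external disturbances and private constraint sets. They combined the generator of [2] with an internal model and a neural network whose input is the generator state. Their adaptive laws contain a leakage term, and their conclusion is that the coordination errors are ultimately bounded.

Exact coordination is known in related settings. In [3] it is obtained for scalar outputs without constraints, using an exponentially convergent generator. Safety constraints are treated in [4]. Leakage itself goes back to [5], and parameter drift under perturbations or poor excitation is well documented [6, 7]. In such drift examples the harmful signals are prescribed from outside. In [1], however, the closed loop is autonomous, the disturbances are modeled exactly, and the training input comes from a strongly convex optimization problem. This suggests a question: *can the geometry of the constraint sets alone make the weights drift?*

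The question is delicate because [1] only requires the local sets to intersect. When they merely touch, there may be no Lagrange multiplier, and the usual Lyapunov function of the generator is unavailable. Convergence without multipliers is known for averaged primal-dual iterates [8] and for augmented Lagrangian methods [9]. Convergence is not enough here, since the weights depend on the whole path, and paths in convex optimization can have infinite length [10].

We make two contributions. First, under the assumptions of Section 2, deleting the leakage improves the approximate coordination of [1] to exact coordination. The weights are $o(\log\log t)$, and they are bounded in dimensions up to three (Theorem 1). Second, neither the dimension nor the rate can be improved (Theorem 2). We have not found either statement in the literature.

Several classical ideas are used. Minimum-norm updates need not be repeatable along closed paths, as is known for redundant manipulators [11]. Our estimate for the generator uses a noncausal test function in the spirit of [12]. Lacunary series with finite 2-variation and infinite area go back to Young [13], and our comparison of arcs with chords is modeled on [13, 14].

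Section 2 states the problem, Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

*Notation*: $|\cdot|$ is the Euclidean or Frobenius norm. $\mathrm{Proj}_\Omega$ and $N_\Omega$ denote the projection and the normal cone. $L^p$ means $L^p[0,\infty)$. The letters $C,c$ denote positive constants that may change from line to line and do not depend on time or on running indices.

## 2 Problem Formulation

Consider the agents
$$x_i^{(n_i)}=g_i([x]_i,\mu)+u_i+d_i(t),\qquad i=1,\dots,N,\tag{1}$$
where $x_i\in\mathbb R^q$, $n_i\ge2$, $[x]_i=\mathrm{col}(x_i,\dots,x_i^{(n_i-1)})$, $g_i$ is smooth and $\mu$ is an unknown constant. The disturbance $d_i$ is an output of a linear exosystem with known matrix $S_i$. The outputs should converge to the minimizer $y^*$ of $f=\sum_if_i$ over $\Omega_0=\bigcap_i\Omega_i$, where each $f_i:\mathbb R^q\to\mathbb R$ is differentiable. We keep the two assumptions of [1].

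**Assumption 1.** The sets $\Omega_i$ are closed and convex, and $\Omega_0\neq\emptyset$. On an open set containing $\Omega_i$, the function $f_i$ is strongly convex and has a Lipschitz gradient.

**Assumption 2.** The communication graph, with weights $a_{ij}$ and Laplacian $L$, is undirected and connected.

We say that *a multiplier exists* if $-\nabla f(y^*)\in\sum_iN_{\Omega_i}(y^*)$. This is not assumed.

The controller has three ingredients.

- Choose a Hurwitz polynomial $s^{n_i-1}+\sum_{j=1}^{n_i-1}k_{ij}s^{j-1}$ and put $\zeta_i=x_i^{(n_i-1)}+\sum_{j=1}^{n_i-1}k_{ij}x_i^{(j-1)}-k_{i1}r_i$.
- Write $d_i=\Psi_i\eta_i^*$ with $\dot\eta_i^*=\Phi_i\eta_i^*$, where $(\Psi_i,\Phi_i)$ is the observable block companion pair of the minimal polynomial of $S_i$. Choose $G_i$ so that $F_i=\Phi_i+G_i\Psi_i$ is Hurwitz.
- Let $\sigma_i(y)\in\mathbb R^{n_w}$ have entries $\exp(-|y-c_{ij}|^2/\kappa_i^2)$, with $n_w\ge1$ distinct centers.

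With zero leakage, the controller of [1] reads
$$\begin{aligned}
u_i&=-W_i^\top\sigma_i(r_i)-\theta_i\rho_i(\zeta_i)\zeta_i-\Psi_i\eta_i, & \dot\eta_i&=F_i\eta_i+G_iu_i,\\
\dot W_i&=\sigma_i(r_i)\zeta_i^\top, & \dot\theta_i&=\rho_i(\zeta_i)|\zeta_i|^2,
\end{aligned}\tag{2}$$
together with the generator
$$\dot r_i=-2r_i+2\,\mathrm{Proj}_{\Omega_i}\Big(r_i-\nabla f_i(r_i)-\sum_ja_{ij}(r_i-r_j+v_i-v_j)\Big),\qquad \dot v_i=r_i.\tag{3}$$
The gain function $\rho_i$ is specified in Lemma 1. Since Assumption 1 says nothing far from $\Omega_i$, we always take $r_i(0)\in\Omega_i$. We also take $\theta_i(0)\ge0$. All other initial values are arbitrary.

The problem is to decide whether $x_i\to y^*$, when $W_i$ is bounded, and how fast it can grow.

## 3 Main Result

We first show that the weights follow a transport equation along the curve $r_i$. We then study the regularity of this curve.

### 3.1 Problem conversion

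Fix an agent and drop its index. Put $z=\mathrm{col}(x-r,\dot x,\dots,x^{(n-2)})$ and $\mathbf u(r)=g(\mathrm{col}(r,0),\mu)$. Then
$$\dot z=Az+B\zeta-E\dot r,\qquad \dot\zeta=\hat g(z,\zeta,r,\mu)+\mathbf u(r)+u+d-k_1\dot r,$$
where $A,B,E$ are constant, $A$ is Hurwitz, and $\hat g$ is smooth with $\hat g(0,0,r,\mu)=0$. Set $\bar\eta=\eta-\eta^*-G\zeta-F^{-1}G\mathbf u(r)$ and $\xi=\mathrm{col}(z,\bar\eta)$. Substitution gives
$$\begin{aligned}
\dot{\bar\eta}&=F\bar\eta+FG\zeta-G\hat g+(k_1G-F^{-1}G\,D\mathbf u(r))\dot r,\\
\dot\zeta&=\tilde g-\theta\rho(\zeta)\zeta-(W^\top\sigma(r)-h(r))-k_1\dot r,
\end{aligned}\tag{4}$$
where $\tilde g=\hat g-\Psi\bar\eta-\Psi G\zeta$ and
$$h=M\mathbf u,\qquad M=I-\Psi F^{-1}G.$$
Since $\det M=\det(F^{-1}\Phi)$, the matrix $M$ is invertible when $S$ is.

The gain is chosen as in [1], by changing supply functions [15].

**Lemma 1.** *There is a smooth $\rho\ge1$ with the following property. For every $\mu$ and $R$, there are a $C^1$ function $U(\xi)\ge|\xi|^2$ and a constant $C_0$ such that*
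$$\dot U+|\xi|^2+|\tilde g|^2\le C_0\big(\rho(\zeta)|\zeta|^2+|\dot r|^2\big)\qquad\text{whenever }|r|,|\dot r|\le R.\tag{5}$$

**Proof.** Take a quadratic form $V_z\ge|z|^2$ with $\dot V_z\le a(-3V_z+b|\zeta|^2+b|\dot r|^2)$, where $a>0$ and $b\ge1$. Take a smooth nondecreasing $\psi\ge1$ such that $|D_{(z,\zeta)}\hat g|^2\le\psi(s)$ when $|z|^2,|\zeta|^2,|r|^2,|\mu|^2\le s$. For $|r|\le R$,
$$|\hat g|^2\le C\big(\psi(V_z)V_z+\psi(|\zeta|^2)|\zeta|^2\big).$$
Let $\rho(\zeta)=\psi(b|\zeta|^2)$ and $U_1=\int_0^{V_z}\psi$. The inequality $\psi(V_z)s\le\psi(V_z)V_z+\psi(s)s$ yields
$$\dot U_1\le-a\psi(V_z)V_z+C\rho|\zeta|^2+C|\dot r|^2.$$
Since $F$ is Hurwitz, some quadratic form $U_2\ge|\bar\eta|^2$ satisfies $\dot U_2\le-|\bar\eta|^2+C(|\zeta|^2+|\hat g|^2+|\dot r|^2)$. Take $U=C_1U_1+C_2U_2$, choosing first $C_2$ and then $C_1$ large. ∎

Any $\rho$ with this property is called *admissible*.

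Put $\hat\sigma=\sigma/|\sigma|$ and $\hat h=h/|\sigma|$. The weights that fit $h$ at a point $y$ form the affine space $\mathcal F(y)=\{P:P^\top\sigma(y)=h(y)\}$. It contains $Q(y)=\hat\sigma(y)\hat h(y)^\top$. Along a locally Lipschitz curve $y(t)$, define the *transport* by
$$\dot P=\hat\sigma(y)\big[(D\hat h(y)-P^\top D\hat\sigma(y))\dot y\big]^\top,\qquad P(0)\in\mathcal F(y(0)).\tag{6}$$
Then $P(t)\in\mathcal F(y(t))$. The columns of the difference of two solutions are orthogonal to $\hat\sigma$, while their derivatives are parallel to it. Hence transport is an affine *isometry* $T$ from the initial space onto the final one. It does not depend on the parametrization.

For curves of length at most $l$ in a fixed bounded set,
$$\Big|\sqrt{1+|TP|^2}-\sqrt{1+|P|^2}\Big|\le Cl,\qquad |TP-P|\le C(1+|P|)l.\tag{7}$$
If two such curves have the same endpoints, their transports satisfy
$$|TP-T'P|\le C(1+|P|)l^2.\tag{8}$$
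The first bound follows from $|\mathrm{Tr}(P^\top\dot P)|\le C(1+|P|)|\dot y|$, and it implies the other two when $l\ge1$. For $l\le1$, freeze the coefficient of $\dot y$ in (6) at its initial value. The resulting increment depends only on $P$ and the endpoints, and the error is $O((1+|P|)l^2)$. Letting $|P|\to\infty$ in (8) shows that the linear parts of $T$ and $T'$ differ by at most $Cl^2$.

**Lemma 2.** *Let $\rho$ be admissible. Let $r$ be $C^1$, with $r,\dot r$ bounded and $\dot r\in L^2$. Suppose that a locally Lipschitz matrix $P(t)$ satisfies*
$$\dot P=\sigma(r)\beta^\top+\Delta,\qquad P^\top\sigma(r)-h(r)=\delta,\qquad \beta,\delta\in L^2,\quad\Delta\in L^1.$$
*Then the solution of (1)–(2) exists for all $t\ge0$, both $W-P$ and $\theta$ are bounded, and $\xi,\zeta\to0$.*

**Proof.** Let $\dot\alpha=-\alpha+\beta$ with $\alpha(0)=0$, so that $\alpha\in L^2\cap L^\infty$. Put $\bar\zeta=\zeta-\alpha$ and $\bar W=W-P+\sigma\alpha^\top$. By (4),
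$$\dot{\bar\zeta}=\tilde g-\theta\rho\zeta-\bar W^\top\sigma+\delta',\qquad \dot{\bar W}=\sigma\bar\zeta^\top+\Delta',$$
where $\delta'=(1+|\sigma|^2)\alpha-\beta-\delta-k_1\dot r\in L^2$ and $\Delta'=(D\sigma\,\dot r)\alpha^\top-\Delta\in L^1$. Let
$$V=1+U+|\bar\zeta|^2+|\bar W|^2+\tfrac12(\theta-C_0-5)^2.$$
Using (5) and $2\bar\zeta^\top(\tilde g+\delta')\le4|\zeta|^2+4|\alpha|^2+|\tilde g|^2+|\delta'|^2$, we get
$$\dot V\le-|\xi|^2-|\zeta|^2+\theta\rho(\zeta)(2\alpha^\top\zeta-|\zeta|^2)+C_0|\dot r|^2+4|\alpha|^2+|\delta'|^2+2|\bar W||\Delta'|.$$
The factor $2\alpha^\top\zeta-|\zeta|^2$ is at most $|\alpha|^2$, and it is negative when $|\zeta|>2\sup|\alpha|$. The third term is therefore at most $C\theta|\alpha|^2$. Thus $\dot V\le-|\xi|^2-|\zeta|^2+j(t)V$ for some $j\in L^1$.

By Gronwall's inequality, $V$ is bounded and $\xi,\zeta\in L^2$. By (4), their derivatives are sums of bounded and $L^2$ functions. So $\xi,\zeta$ are uniformly continuous and tend to zero. ∎

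### 3.2 Regularity of the generator

**Lemma 3.** *Under Assumptions 1–2, the solution of (3) exists for all $t\ge0$ and $r_i(t)\in\Omega_i$. There are times $t_k\in[2^k,2^{k+1})$ and a summable sequence $\omega_k\ge0$ such that the following hold for all agents $i,i'$, with $\omega_{jk}=\omega_j+\dots+\omega_{k-1}$.*

1. *$r_i\to y^*$, $\dot r_i\to0$, and $\int_0^\infty(1+t)|\dot r_i|^2dt<\infty$.*
2. *The length of $r_i$ on $[t_k,t_{k+1}]$ is at most $\sqrt{\omega_k}$, and $|r_i(t_k)-r_i(t_j)|^2\le\omega_{jk}$ for $j<k$.*
3. *$\sum_k|f(r_i(t_{k+1}))-f(r_i(t_k))|<\infty$ and $|r_i(t_k)-r_{i'}(t_k)|\le C2^{-k/2}$.*
4. *If a multiplier exists, then $r_i-y^*\in L^2$.*

**Proof.** Stack the states as $\mathbf r,\mathbf v$. Put $\Omega=\prod_i\Omega_i$, $\mathbf r^*=\mathrm{col}(y^*,\dots,y^*)$, $H=(L\otimes I_q)^{1/2}$, and
$$J(\mathbf y)=\sum_if_i(y_i)+\tfrac14|H\mathbf y|^2,\quad \mathbf w=\tfrac12\dot{\mathbf r},\quad\mathbf p=\mathbf r+\mathbf w,\quad\lambda=H(\mathbf v+\tfrac12\mathbf r).$$
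Then (3) gives $\dot\lambda=H\mathbf p$ and $\mathbf p=\mathrm{Proj}_\Omega(\mathbf r-\nabla J(\mathbf r)-H\lambda)$. Consequently,
$$(\mathbf w+\nabla J(\mathbf r)+H\lambda)^\top(\mathbf p-\mathbf y)\le0\qquad(\mathbf y\in\Omega).\tag{9}$$
Since $\dot{\mathbf r}=2(\mathbf p-\mathbf r)$ and $\mathbf p\in\Omega$, the state $\mathbf r$ stays in $\Omega$.

*Step 1: a rough bound.* Taking $\mathbf y=\mathbf r^*$ in (9) gives
$$\frac d{dt}\Big[\tfrac14|\mathbf r-\mathbf r^*|^2+\tfrac12J(\mathbf r)+\tfrac12|\lambda|^2\Big]\le-|\mathbf w|^2-\nabla J(\mathbf r)^\top(\mathbf r-\mathbf r^*).\tag{10}$$
By strong convexity, the solution is global and
$$|\mathbf r|^2+|\lambda|^2+\int_0^t(|\mathbf r|^2+|\mathbf w|^2)\le C(1+t).\tag{11}$$

Suppose that a multiplier exists. The range of $H$ consists of the vectors whose blocks sum to zero, so $-\nabla J(\mathbf r^*)-H\lambda^*\in N_\Omega(\mathbf r^*)$ for some $\lambda^*$. Adding the corresponding inequality to (9) gives (10) with $\lambda-\lambda^*$ in place of $\lambda$ and $J(\mathbf y)-\nabla J(\mathbf r^*)^\top\mathbf y$ in place of $J(\mathbf y)$. The right side is then at most $-c|\mathbf r-\mathbf r^*|^2$, which proves item 4.

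*Step 2: testing against the future.* Define
$$\mathbf s(t)=2\int_0^\infty e^{-2\tau}\mathbf r(t+\tau)\,d\tau\in\Omega,\qquad\mathbf e=\mathbf s-\mathbf r,\qquad\mathbf m=\lambda+\tfrac12H\mathbf e.$$
Then $\dot{\mathbf s}=2\mathbf e$, $\dot{\mathbf m}=H\mathbf s$ and $\mathbf p-\mathbf s=\mathbf w-\mathbf e=-\dot{\mathbf e}/2$. The three terms of (9) at $\mathbf y=\mathbf s$ satisfy
$$\begin{aligned}
\mathbf w^\top(\mathbf w-\mathbf e)&=|\mathbf w-\mathbf e|^2-\tfrac14\tfrac d{dt}|\mathbf e|^2,\\
\nabla J(\mathbf r)^\top(\mathbf w-\mathbf e)&\ge c|\mathbf e|^2+\tfrac12\tfrac d{dt}[J(\mathbf r)-J(\mathbf s)],\\
\lambda^\top H(\mathbf w-\mathbf e)&=\tfrac d{dt}\big[\tfrac18|H\mathbf s|^2+\tfrac18|H\mathbf e|^2-\tfrac12\mathbf m^\top H\mathbf e\big].
\end{aligned}$$
The middle line uses $(\nabla J(\mathbf s)-\nabla J(\mathbf r))^\top\mathbf e\ge c|\mathbf e|^2$. Hence the function
$$\mathcal E=\tfrac12[J(\mathbf r)-J(\mathbf s)]-\tfrac14|\mathbf e|^2+\tfrac18|H\mathbf s|^2+\tfrac18|H\mathbf e|^2-\tfrac12\mathbf m^\top H\mathbf e$$
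satisfies
$$\dot{\mathcal E}\le-c(|\mathbf w|^2+|\mathbf e|^2).\tag{12}$$

Let $\Xi=\frac14\int_0^tJ(\mathbf s)+\frac18|\mathbf m|^2$. Then $\ddot\Xi=\frac12\nabla J(\mathbf s)^\top\mathbf e+\frac14|H\mathbf s|^2+\frac12\mathbf m^\top H\mathbf e$. As $\nabla J$ is Lipschitz on $\Omega$,
$$|\mathcal E+\ddot\Xi|\le C(|\mathbf e|^2+|H\mathbf s|^2).$$
By (11) and Jensen's inequality, $|\mathbf s|^2+\int_0^t|\mathbf s|^2\le C(1+t)$, so $|\Xi|\le C(1+t)$. Integrating twice gives, for $T\ge1$,
$$\Big|\int_0^T(1-t/T)\,\mathcal E\,dt\Big|\le C+C\int_0^T(|\mathbf e|^2+|H\mathbf s|^2)\,dt.\tag{13}$$
The right side is $O(T)$, so the nonincreasing function $\mathcal E$ is bounded below. By (12), $\mathbf w,\mathbf e\in L^2$.

*Step 3: the weighted estimate.* Strong convexity, (9) and $|\nabla J(\mathbf p)-\nabla J(\mathbf r)|\le C|\mathbf w|$ give
$$c|\mathbf y-\mathbf p|^2\le J(\mathbf y)-J(\mathbf p)+\lambda^\top H(\mathbf y-\mathbf p)+C|\mathbf w|^2\qquad(\mathbf y\in\Omega).\tag{14}$$
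Put $\mathcal L=J(\mathbf p)+\lambda^\top H\mathbf p$. The choice $\mathbf y=\mathbf r^*$ gives $\mathcal L\le J(\mathbf r^*)+C|\mathbf w|^2$. The choice $\mathbf y=\mathbf p(t+1)$ gives
$$(\lambda(t+1)-\lambda(t))^\top H\mathbf p(t+1)\le\mathcal L(t+1)-\mathcal L(t)+C|\mathbf w(t)|^2.$$
The vector $\lambda(t+1)-\lambda(t)$ differs from $H\mathbf p(t+1)$ by at most $C(|\mathbf w(t+1)|+\int_t^{t+1}|\mathbf w|)$, which is in $L^2$. Integration over $[0,T]$ therefore gives
$$\tfrac12\int_1^{T+1}|H\mathbf p|^2\le C+\int_T^{T+1}\mathcal L\le C.$$

Thus $H\mathbf p,H\mathbf s\in L^2$, and the right side of (13) is bounded. It follows that $\mathcal E$ decreases to zero and is integrable. By (12), $\mathcal E(t)\ge c\int_t^\infty|\mathbf w|^2$, so $\int_0^\infty t|\mathbf w|^2dt<\infty$. Moreover, $|\dot{\mathbf w}|\le C(|\mathbf w|+|H\mathbf p|)\in L^2$, so $\mathbf w\to0$.

*Step 4: sampling.* By Hardy's inequality, the function $|\lambda|^2/t^2+|H\mathbf p|^2+t|\mathbf w|^2$ is integrable on $[1,\infty)$. Let $a_k$ be its integral over $[2^k,2^{k+2}]$, so that $\sum a_k<\infty$. Choose $t_k\in[2^k,2^{k+1})$ at which it is at most $2^{-k}a_k$. With subscript $k$ for values at $t_k$,
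$$|\lambda_k|^2\le2^{k+2}a_k,\qquad|H\mathbf p_k|^2\le2^{-k}a_k,\qquad|\mathbf w_k|^2\le4^{-k}a_k.\tag{15}$$
By Cauchy–Schwarz, the squared length of $\mathbf r$ on $[t_k,t_{k+1}]$ is at most $Ca_k$.

Applying (14) at time $t_j$ with $\mathbf y=\mathbf p_k$ gives
$$c|\mathbf p_k-\mathbf p_j|^2\le J(\mathbf p_k)-J(\mathbf p_j)+C(a_j+a_k)\qquad(j\le k+1).$$
Using this for adjacent indices in both orders yields $|J(\mathbf p_{k+1})-J(\mathbf p_k)|\le C(a_k+a_{k+1})$. Item 2 follows with $\omega_k=C(a_k+a_{k+1})$.

In particular, $\mathbf r(t)$ and $\mathbf p_k$ converge to a common limit in $\Omega\cap\ker H$. By (15) and (14) with $\mathbf y=\mathbf r^*$, its cost is at most $J(\mathbf r^*)$. So the limit is $\mathbf r^*$, which completes item 1.

Finally, (15) and connectivity show that all blocks of $\mathbf r_k$ and $\mathbf p_k$ lie within $C2^{-k/2}$ of one another. Each cost is Lipschitz near $y^*$, so $f(r_i(t_k))=J(\mathbf p_k)+O(2^{-k/2})$. This proves item 3. ∎

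### 3.3 Solvability analysis

**Theorem 1.** *Let Assumptions 1–2 hold, let each $\rho_i$ be admissible, and let $r_i(0)\in\Omega_i$ and $\theta_i(0)\ge0$. For any $n_w\ge1$, the solution of (1)–(3) exists for all $t\ge0$, and for each $i$:*

1. *$[x]_i$ and $\theta_i$ are bounded, and $x_i(t)\to y^*$;*
2. *$|W_i(t)|=o(\log\log t)$;*
3. *$W_i$ is bounded if $q\le3$, if a multiplier exists, or if $n_w=1$.*

**Proof.** Fix $i$, let $P(t)$ be a transport along $r=r_i$, and put $y^k=r(t_k)$.

*Step 1: exact coordination.* By Lemma 3 and Cauchy–Schwarz, the length of $r$ on $[0,t]$ is at most $C\sqrt{\log(2+t)}$. By (7), the same bound holds for $|P(t)|$. Hence $\dot P=\sigma\beta^\top$ with $|\beta|^2\le C\log(2+t)|\dot r|^2\in L^1$. Lemma 2 proves item 1 and shows that $W-P$ is bounded.

*Step 2: the growth rate.* Let $T_{jk}$ be the transport along $r$ from $t_j$ to $t_k$, and let $\bar T_{jk}$ be the transport along the chord from $y^j$ to $y^k$. Put $Q_k=Q(y^k)$ and $D_{jk}=|T_{jk}Q_j-\bar T_{jk}Q_j|$. Let $R_{jk}$ be the operator norm of the difference of the linear parts.

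By (8), both $R_{k,k+1}$ and $D_{k,k+1}$ are at most $C\omega_k$. For $j<l<k$, compare successively
$$T_{lk}T_{jl},\qquad T_{lk}\bar T_{jl},\qquad\bar T_{lk}\bar T_{jl},\qquad\bar T_{jk}.$$
These maps are isometries, and $|\bar T_{jl}Q_j-Q_l|\le C\sqrt{\omega_{jl}}$ by (7). With (8) we obtain
$$R_{jk}\le R_{jl}+R_{lk}+C\omega_{jk},\qquad D_{jk}\le D_{jl}+D_{lk}+CR_{lk}\sqrt{\omega_{jl}}+C\omega_{jk}.$$
Bisect the index interval and use $m\omega_{lk}\sqrt{\omega_{jl}}\le\omega_{lk}+m^2\omega_{jl}\omega_{lk}$. Induction on $m\ge1$ gives, for $k-j\le2^{m-1}$,
$$R_{jk}\le Cm\omega_{jk},\qquad D_{jk}\le(C+C^2)(m\omega_{jk}+m^2\omega_{jk}^2).\tag{16}$$

Now divide $[j,k]$ greedily into index intervals $[a,b]$, each of which is a single step or has $\omega_{ab}\le1/m$. Two consecutive intervals have total weight greater than $1/m$, so there are at most $2m\omega_{jk}+1$ of them. On each one, $|T_{ab}Q_a-Q_b|\le C$ by (7) and (16). Since transport is isometric, these errors add:
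$$|P(t_k)-Q_k|\le|P(t_j)-Q_j|+C(1+m\omega_{jk}).$$
We may take $m\le2+\log_2k$, and $k\le\log_2t_k$. Between sampling times, $|P|$ changes by a bounded amount. Therefore
$$\limsup_{t\to\infty}\frac{|P(t)|}{\log\log t}\le C\sum_{l\ge j}\omega_l.$$
Letting $j\to\infty$ proves item 2.

*Step 3: boundedness.* If $n_w=1$, then $P=Q(r)$ is bounded. If a multiplier exists, apply Lemma 2 to the constant matrix $Q(y^*)$, for which $|\delta|\le C|r-y^*|\in L^2$.

It remains to treat $q\le3$ without a multiplier. Put $K=\sum_jN_{\Omega_j}(y^*)$. If the only solution of $\sum_j\nu_j=0$ with $\nu_j\in N_{\Omega_j}(y^*)$ were the zero solution, then $N_{\Omega_0}(y^*)=K$ by [16, Theorem 6.42], and a multiplier would exist. Hence there is $\nu\ne0$ with $\pm\nu\in K$. Since $-\nabla f(y^*)\notin K$, the vectors $\nu$ and $\nabla f(y^*)$ are linearly independent. In particular, $q\ge2$.

Write either of $\pm\nu$ as a sum of normals $\nu_j$. Since $r_j(t_k)\in\Omega_j$, Lemma 3 gives
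$$\pm\nu^\top(y^k-y^*)\le\sum_j\nu_j^\top(y^k-r_j(t_k))\le C2^{-k/2}.$$
Thus both sequences $\nu^\top y^k$ and $f(y^k)$ have finite total variation.

Near $y^*$, use the chart $\phi(y)=(f(y),\nu^\top y)$ if $q=2$. If $q=3$, use $\phi(y)=(e^\top y,f(y),\nu^\top y)$, where $e$ completes a basis. Restrict the chart to a small coordinate cube, on which its inverse has a Lipschitz derivative. Writing $\phi=(\phi_1,\phi')$, we have
$$\sum_k|\phi'(y^{k+1})-\phi'(y^k)|<\infty.$$

Define $\Pi=Q$ on the slice $\phi_1=\phi_1(y^*)$, and extend $\Pi$ by transport along the $\phi_1$-lines. The coefficients of this differential equation are Lipschitz in $\phi$, so $\Pi$ is Lipschitz.

For large $k$, join $y^k$ to $y^{k+1}$ by first changing $\phi_1$ and then changing $\phi'$. This path has length at most $C\sqrt{\omega_k}$, and transport along its first part preserves $\Pi$. By (7) and (8),
$$|T_{k,k+1}\Pi(y^k)-\Pi(y^{k+1})|\le C\omega_k+C|\phi'(y^{k+1})-\phi'(y^k)|.$$
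The right side is summable and each $T_{k,k+1}$ is an isometry. Hence $P$, and with it $W$, is bounded. ∎

**Remark 1.** The proof uses only that $\sigma_i$ is smooth and nowhere zero. No approximation accuracy is required. The theorem concerns the model (1) and makes no claim about measurement noise or unmodeled dynamics.

**Remark 2.** Step 3 explains the threshold. When no multiplier exists, the contact normal and the total cost are two coordinates of bounded variation along the sampling times. Drift needs a path that sweeps unbounded area, and this requires two further coordinates.

## 4 Examples of Weight Drift

Growth of order $\log\log t$ cannot be exhibited convincingly by simulation, so the examples are analytical.

**Theorem 2.** *Let $q\ge4$, $N=2$ and $a_{12}=a_{21}=1/2$. Let the agents be $\ddot x_i=-x_i+u_i+d_i$, with admissible gains and $S_1$ nonsingular, as for a sinusoidal disturbance. Give agent 1 any Gaussian network with $n_w\ge2$.*

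1. *There are quadratic costs and compact sets satisfying Assumption 1 for which $W_1$ is unbounded from every initial state allowed in Theorem 1.*
2. *Suppose that the centers are collinear, as they are when $n_w=2$. Let $\chi\ge1$ be nondecreasing with $\chi(t)=o(\log\log t)$. Then the costs, the sets and the initial state of (3) can be chosen so that $\limsup_{t\to\infty}|W_1(t)|/\chi(t)=\infty$.*

We first show that the generator can be made to follow a prescribed rough curve. Fix any Cartesian coordinate system, with basis $e_1,\dots,e_q$. Divide $[0,1/16)$ into consecutive intervals $I_k$ of length $2^{-k-4}$, $k\ge1$. On each $I_k$, let $\gamma$ be a Lipschitz loop in $\mathbb R^2$, based at $0$, with
$$|\gamma(\tau)-\gamma(\tau')|^2\le|\tau-\tau'|/48.\tag{17}$$
Across different intervals the same bound holds with $24$ in place of $48$. The curve
$$y(\tau)=\big(\gamma(\tau),\sqrt{1+\tau-|\gamma(\tau)|^2},0,\dots,0\big)\tag{18}$$
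therefore satisfies $|y(\tau)|^2=1+\tau$ and $|y(\tau)-y(\tau')|^2\le|\tau-\tau'|/6$.

Let $\Lambda_k\ge2^{k+1}$ be increasing powers of two such that $y$ is $\Lambda_k$-Lipschitz on $I_1\cup\dots\cup I_k$. Let $P(\tau)$ be a transport along $y$ for agent 1.

**Lemma 4.** *Take the graph of Theorem 2 and $f_1=f_2=\frac12|y|^2-\frac14y_4^2$. There are compact convex sets $\Omega_1,\Omega_2$ with a common point, and an initial state of (3), such that for all $k$*
$$\max_{t\le\exp(\Lambda_k^7)}|W_1(t)|\ge\sup_{\tau\in I_1\cup\dots\cup I_k}|P(\tau)|-C.$$

**Proof.** *Step 1: the sets.* Cut $I_k$ into cells of length $\Lambda_k^{-4}$. Then repeatedly bisect the last cell of $I_k$ until the last cell has length $\Lambda_{k+1}^{-4}$. Let $0=\tau_0<\tau_1<\cdots$ be the resulting grid. Put $l_j=\tau_{j+1}-\tau_j$ and $y^j=y(\tau_j)$. Then $l_j/2\le l_{j+1}\le l_j$.

For $n>j$ and $j'\in\{j-1,j\}$, we have $\tau_n-\tau_{j'}\le3(\tau_n-\tau_j)$. Hence
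$$(y^{j'})^\top(y^n-y^j)\ge\tfrac12\big(\tau_n-\tau_j-|y^n-y^{j'}|^2\big)\ge l_j/4.\tag{19}$$
Define heights $b_j=\prod_{n=0}^j(l_n/8)$ and vertices $Y^j=y^j+b_je_4$. Let $\Omega_1$ be the closed convex hull of the vertices, and let $\Omega_2$ be its mirror image in $\{y_4=0\}$. Both sets contain $\lim Y^j$.

*Step 2: the projection of a ray.* Put $p(m)=\mathrm{Proj}_{\Omega_1}(-me_4)$. Let $Y=y+be_4$, with $y\perp e_4$, lie on the edge $[Y^j,Y^{j+1}]$. Set
$$\varrho=\frac{y^\top(y^{j+1}-y^j)}{b_j-b_{j+1}}.$$
All products $y^\top(y^n-y^j)$ have modulus at most one, so (19) gives $l_j/(4b_j)\le\varrho\le2/b_j$. The vector $y+\varrho e_4$ is orthogonal to the edge, and
$$\begin{aligned}
(y+\varrho e_4)^\top(Y^n-Y^{j+1})&\ge l_{j+1}/4-\varrho b_{j+1}\ge0&&(n>j+1),\\
(y+\varrho e_4)^\top(Y^n-Y^j)&\ge-1+\varrho b_{j-1}/2\ge0&&(n<j).
\end{aligned}$$
Thus $Y=p(\varrho-b)$. These parameter values tend to infinity with $j$.

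Firm nonexpansiveness gives $|p(m)-p(m')|^2\le(m'-m)(p_4(m)-p_4(m'))$. So $p_4$ is nonincreasing and determines $p$. Consequently, if $p(m_0)=Y^0$, then $p(m)$ traces the polygon $Y^0Y^1\cdots$ in order as $m$ runs through $[m_0,\infty)$.

*Step 3: the generator.* Consider solutions for which $r_2$ is the mirror image of $r_1$ and $v_1-v_2$ is parallel to $e_4$. With $m=\frac12e_4^\top(r_1+v_1-v_2)$, system (3) reduces to
$$\dot r_1=-2r_1+2p(m),\qquad\dot m=p_4(m).$$
Start from $m(0)=m_0$ and $r_1(0)=Y^0$. Then $Y(t)=p(m(t))$ traces the whole polygon, with speed at most $b_j$ on edge $j$. Before it reaches $Y^j$, we have $\dot m\ge b_j$ and $-1\le m\le2/b_j$. It therefore reaches $Y^j$ by time $3/b_j^2$.

Let $\tilde P(t)$ be a transport along $Y(t)$. On an edge $j$ belonging to $I_k$, we have $|\tilde P|\le C\Lambda_k$ by (7), and $b_j\le8^{-j}\Lambda_k^{-4}$. Hence $\varpi=(1+|\tilde P|)|\dot Y|$ is in $L^2\cap L^\infty$, and $\dot{\tilde P}=\sigma(Y)\beta^\top$ with $|\beta|\le C\varpi$.

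Since $r_1-Y=-\int_0^te^{-2(t-s)}\dot Y(s)\,ds$ and $\dot{\tilde P}$ is bounded,
$$(1+|\tilde P|)|r_1-Y|\le C\int_0^te^{-2(t-s)}(1+t-s)\varpi(s)\,ds\in L^2.$$
Lemma 2 applies with $\Delta=(\sigma(Y)-\sigma(r_1))\beta^\top$. So $W_1-\tilde P$ is bounded.

*Step 4: polygon and curve.* Compare edge $j$ with the path that descends from $Y^j$ to $y^j$, follows $y(\tau)$, and rises to $Y^{j+1}$. By (8), the transports differ by at most $C\Lambda_k(\Lambda_kl_j)^2\le Cl_j$. These errors are summable, and successive rises and descents cancel. Hence the value of $\tilde P$ at $Y^j$ stays within $C$ of $P(\tau_j)$.

Let $\tau_{j_k}$ be the left endpoint of the cell of $I_k$ that was first bisected. Every point of $y(I_1\cup\dots\cup I_k)$ is within arc length one of some $y^j$ with $j\le j_k$. Moreover, $j_k\le\Lambda_k^4$ and
$$3/b_{j_k}^2\le3(16\Lambda_k^4)^{2\Lambda_k^4+2}\le\exp(\Lambda_k^7).$$
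The claim follows from (7). ∎

**Proof of Theorem 2.** Here $\mathbf u(x)=-x$ and $M$ is invertible. In any Cartesian coordinates there are therefore a vector $a$ and a constant $h_0$ with $a^\top h=y_2+h_0$. The vector $w=Pa$ solves (6) for this scalar target.

Identify $\mathbb R^2$ with $\mathbb C$. For positive integers with $N_{m+1}\ge4N_m$, put
$$\Gamma_K(s)=\sum_{m=1}^KN_m^{-1/2}(e^{2\pi\mathrm iN_ms}-1),\qquad0\le s\le1.$$
Splitting the sum at $N_m\approx1/|s-s'|$ gives the first relation below, and orthogonality gives the second:
$$|\Gamma_K(s)-\Gamma_K(s')|^2\le C|s-s'|,\qquad\oint\mathrm{Im}\,\Gamma_K\;d\,\mathrm{Re}\,\Gamma_K=-\pi K.\tag{20}$$
The constant does not depend on $K$ or on the frequencies.

*Step 1: collinear centers.* Take their line as the first coordinate axis. Along (18), $\hat\sigma$ depends only on $\gamma_1$, and $\hat\sigma'(0)\ne0$. Also, $|\sigma|$ equals $e^{-\tau/\kappa^2}$ times a positive function of $\gamma_1$.

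Let $\psi(\gamma_1)$ solve $\psi'=-(\psi^\top\hat\sigma')\hat\sigma$ with $\psi(0)=\hat\sigma'(0)$. Then $\psi\perp\hat\sigma$, so
$$d(\psi^\top w)=-e^{\tau/\kappa^2}(\gamma_2+h_0)\,d\vartheta(\gamma_1),$$
where $\vartheta$ is smooth, $\vartheta(0)=0$ and $\vartheta'(0)>0$. Multiplying by $e^{-\tau/\kappa^2}$ and integrating by parts gives
$$\Big|\int_{I_k}\gamma_2\,d\vartheta(\gamma_1)\Big|\le C\sup_{I_k}|P|.$$

Parametrize $I_k$ affinely by $s\in[0,1]$, and define $\gamma$ by
$$\vartheta(\gamma_1)+\mathrm i\gamma_2=\varepsilon2^{-k/2}\Gamma_{K_k}(s),\qquad N_m=4^m.$$
For a small fixed $\varepsilon$, condition (17) holds for every increasing sequence $K_k$. By (20), $\sup_{I_k}|P|\ge c2^{-k}K_k$. We may take $\Lambda_k=C2^{k+K_k}$, with $C$ independent of the sequence.

Since $\chi=o(\log\log t)$, we can choose $K_k$ so large that $\chi(\exp(\Lambda_k^7))\le4^{-k}K_k$. Lemma 4 then proves item 2.

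*Step 2: noncollinear centers, small loops.* Keep the original origin, so that $h_0=0$. Choose $e_1,e_2$ so that the projections of the centers on their span are distinct and noncollinear.

Use (18) to regard $(\gamma_1,\gamma_2,\tau)$ as independent coordinates, with $|\gamma|,|\tau|<1/2$. Transport in these three directions defines analytic vector fields $X_1,X_2,X_3$ on
$$\mathcal M=\{(\gamma,\tau,w):w^\top\sigma=\gamma_2\}.$$
Their brackets are tangent to the fibers over $(\gamma,\tau)$ and affine in $w$.

Call a Lipschitz loop $\gamma:[0,b]\to\mathbb R^2$ based at $0$ an *$\varepsilon$-loop* if $b\le\varepsilon$ and $|\gamma(\tau)-\gamma(\tau')|^2\le\varepsilon|\tau-\tau'|$. It acts on $\mathcal M$ by transport along translates of $(\gamma(\tau),\tau)$. Call a map *free* if it is a locally uniform limit of such actions as $\varepsilon\to0$. Free maps act isometrically on each fiber. They are closed under composition and under locally uniform limits.

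We claim that the flow of every bracket
$$Z=[X_{i_1},[\dots,[X_1,X_2]\dots]],\qquad i_1,\ldots\in\{1,2\},\tag{21}$$
is free.

For $[X_1,X_2]$ we use the Lie bracket averaging theorem [17, Theorem 1]. For smooth fields, with $X_0$ possibly time dependent, consider the field $X_0+\dot\gamma_1X_1+\dot\gamma_2X_2$, where $\gamma(t)=(\alpha/\pi n)^{1/2}(e^{\pm2\pi\mathrm int}-1)$. As $n\to\infty$, its solutions converge to those of $X_0\pm\alpha[X_1,X_2]$. The convergence is uniform on $[0,1]$ and on compact sets of initial states whose limit solutions exist there. (The boundedness hypotheses of [17] are met by cutting off the fields outside a compact set.)

Given $s\in\mathbb R$, take $b=K^{-1/2}$ and the loop $(|s|/\pi K)^{1/2}\Gamma_K(\tau/b)$, conjugated if $s<0$. By (20), it is a $CK^{-1/2}$-loop. Send $N_K,N_{K-1},\dots,N_1$ to infinity in this order. By the averaging theorem, the action tends to $\exp(s[X_1,X_2]+bX_3)$. Letting $K\to\infty$ shows that $e^{s[X_1,X_2]}$ is free.

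Now suppose that the flow of $Z$ is free, and let $i\in\{1,2\}$. The commutator expansion gives, locally uniformly,
$$e^{-sZ/n}\circ e^{-n^{-3}X_i+n^{-5}X_3}\circ e^{sZ/n}\circ e^{n^{-3}X_i+n^{-5}X_3}=\mathrm{id}+sn^{-4}[X_i,Z]+O(n^{-5}).$$
The $n^4$-th iterate of this map therefore tends to $e^{s[X_i,Z]}$. The factors containing $X_i$ trace a zigzag of total duration $2/n$, with squared increments at most $|\tau-\tau'|/n$. Replace each factor $e^{\pm sZ/n}$ by a sufficiently accurate $\varepsilon'$-loop, with $\varepsilon'$ small. The result is a $3/n$-loop whose action is arbitrarily close to the iterate. This proves the claim.

*Step 3: noncollinear centers, unbounded orbits.* Fix $\tau$. The flows of (21) generate a group of isometries of the fiber over $(0,\tau)$. Suppose that one of its orbits is bounded. The center of the smallest ball containing this orbit is then fixed, so all brackets (21) vanish there. By the Jacobi identity, the Lie algebra generated by $X_1,X_2$ has rank two at this point.

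Nagano's theorem [18] states that a Lie algebra of analytic vector fields has an integral manifold through every point. Here that manifold is locally a graph $w(\gamma)$ with $\partial_jw=\alpha_j\hat\sigma$ for $j=1,2$. Equality of mixed derivatives, projected orthogonally to $\hat\sigma$, gives $\alpha_1\partial_2\hat\sigma=\alpha_2\partial_1\hat\sigma$.

At $\gamma=0$, the gradients of the logarithms of ratios of neurons are $2/\kappa^2$ times the differences of the projected centers. These differences span $\mathbb R^2$, so $\partial_1\hat\sigma$ and $\partial_2\hat\sigma$ are independent near $\gamma=0$. Thus $\alpha_1=\alpha_2=0$ and $w$ is constant.

By analyticity, $w^\top\sigma(y)=y_2$ on the whole sphere $|y|^2=1+\tau$ in $\mathrm{span}(e_1,e_2,e_3)$. Restrict this identity to the equator $y_3=0$ and continue analytically:
$$\varsigma-\varsigma^{-1}=\sum_j\beta_j\exp(\bar z_j\varsigma+z_j/\varsigma),\qquad\varsigma\in\mathbb C\setminus\{0\}.$$
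Here the $z_j\in\mathbb C$ are the projected centers times a common positive factor, so they are distinct. Choose $j$ with $\beta_j\ne0$ and $|z_j|$ maximal. If $z_j=0$, the right side is constant. Otherwise it grows exponentially along the ray through $z_j$. Both cases are impossible, so every orbit is unbounded.

Consequently, from any state at the start of $I_k$, some $\varepsilon$-loop with $\varepsilon\le\min(1/48,2^{-k-4})$ makes $|w|\ge k$. Put $\gamma=0$ on the rest of $I_k$. Lemma 4 now gives an unbounded $W_1$.

*Step 4: arbitrary initial states.* In both cases the costs are quadratic. Let $J''$ be the constant Hessian of $J$. Let $\bar{\mathbf r},\bar\lambda$ be the differences between the constructed solution of (3) and any other solution $\mathbf r',\lambda'$. Adding the two inequalities (9) gives
$$\frac d{dt}\Big[\tfrac14\bar{\mathbf r}^\top(I+J'')\bar{\mathbf r}+\tfrac12|\bar\lambda|^2\Big]\le-\bar{\mathbf r}^\top J''\bar{\mathbf r},$$
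so $r_1-r_1'\in L^2$.

Suppose that $W_1$ were bounded for the other solution. By Step 1 of the proof of Theorem 1, a transport $P'$ along $r_1'$ would then be bounded. Lemma 2 would apply to $P'$ and $r_1$, and would bound $W_1$ for the constructed solution. This contradiction proves item 1. ∎

## 5 Conclusion

Under the assumptions of Section 2 and with admissible gains, the controller of [1] achieves exact optimal coordination once its leakage is removed. Its weights are bounded for all problem data and all Gaussian networks if and only if the output dimension is at most three. In higher dimensions, touching constraint sets can cause drift for every network with at least two neurons, and $o(\log\log t)$ is the best growth bound valid for all networks. The exact worst-case rate for a given network with noncollinear centers is not determined here.
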